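# ADAM IN ALMOST EVERY BASIS: A DIMENSION-FREE HETEROGENEITY THRESHOLD AND MATCHING DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under strong growth, $n^{-1}\sum_i\|\nabla f_i\|^2\le C\|\nabla f\|^2$, Adam with fixed memory converges on a quadratic average in its eigenbasis whenever $C<2$. In specially chosen coordinates it can diverge with $C$ arbitrarily close to one. We determine what happens in a typical coordinate system. For a Hessian $A\succ0$ on $\mathbb R^p$ and one Haar-random basis, fixed throughout the run, the threshold is $C-1=1/\bar\kappa$ up to powers of $\log\bar\kappa$, where $\bar\kappa=p/(\lambda_{\min}(A)\operatorname{tr}A^{-1})$. Below it, Adam converges from every initial point for all $0\le\beta_1\le\beta_2<1$, even if the components are chosen after the basis. Above it, there are components, chosen before the basis, on which Adam diverges. Both statements hold for cyclic order, reshuffling and IID sampling, outside a set of bases of measure $O(e^{-cp/\bar\kappa})$. Power-law spectra have bounded $\bar\kappa$, so their tolerance depends on neither the dimension nor the condition number. The convergence argument extends to smooth strongly convex averages and gives dimension-free sufficient batch sizes and values of $\beta_2$. Finally, we construct a star-convex problem with $C$ arbitrarily close to one on which Adam diverges in every orthonormal basis.

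## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) normalizes each coordinate separately. Its behavior on a finite sum $f=n^{-1}\sum_if_i$ therefore depends both on the disagreement between components and on the coordinates in which the problem is written. The usual measure of disagreement is the constant $C\ge1$ in the strong growth condition

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le C\|\nabla f(x)\|^2\qquad\text{for all }x.\tag{1}$$

This constant is rotation invariant, but Anonymous (2026) showed that convergence is not. For a quadratic average, $C<2$ suffices in an eigenbasis of the Hessian. In a general basis their guarantee is $C<8\kappa/(\kappa+1)^2$, which is empty once the condition number $\kappa$ reaches $3+2\sqrt2$. At every larger $\kappa$ they make memoryless Adam diverge with $C\downarrow1$.

Both extremes use special coordinates: the counterexamples are built around the axes, and the remedy diagonalizes the Hessian. We ask which behavior is typical. The answer is governed by the *harmonic condition number*

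$$\bar\kappa=\frac{p}{\lambda_{\min}(A)\,\operatorname{tr}A^{-1}}\le\min\{\kappa,p\},\tag{2}$$

the harmonic mean of the Hessian eigenvalues divided by the smallest one. It is insensitive to stiff directions. For eigenvalues $j^{-a}$, $1\le j\le p$, one has $\kappa=p^a$ but $\bar\kappa\le1+a$.

**Contributions.**

- **Convergence in almost every basis** (Section 3). Adam converges on a quadratic average when $C-1\lesssim1/(\bar\kappa\log(e\bar\kappa))$. For strongly convex averages, the same bound with $\kappa$ gives any prescribed accuracy. Larger $C$ is handled by a batch size or a value of $\beta_2$ that does not depend on $p$.
- **Matching divergence** (Section 4). For every Hessian with large $\bar\kappa$, a single finite sum with $C-1\lesssim\log^5(\bar\kappa)/\bar\kappa$ makes Adam diverge in almost every basis. Thus (2) is the correct parameter for each spectrum individually.
- **A problem with no good basis** (Section 5). Beyond quadratics, even the best basis can fail as $C\downarrow1$.

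Table 1: Dependence on the basis. The first three rows are due to Anonymous (2026). "Almost every" means outside a set of Haar measure exponentially small in $p/\bar\kappa$, or in $p/\kappa$ for Theorem 2.

| Basis | Average | Heterogeneity | Outcome |
|---|---|---|---|
| eigenbasis | quadratic | $C<2$ | converges |
| every | strongly convex | $C<8\kappa/(\kappa+1)^2$ | converges |
| adversarial | quadratic, $\kappa>3+2\sqrt2$ | $C\downarrow1$ | can diverge without memory |
| almost every | quadratic | $C-1\lesssim1/(\bar\kappa\log\bar\kappa)$ | converges (Thm. 1) |
| almost every | strongly convex | $C-1\lesssim1/(\kappa\log\kappa)$ | reaches a prescribed accuracy (Thm. 2) |
| almost every | quadratic | $C-1\asymp\log^5(\bar\kappa)/\bar\kappa$ | can diverge (Thm. 3) |
| every | star-convex | $C\downarrow1$ | can diverge (Thm. 4) |

**Dense and sparse gradients.** Adam resembles sign descent, so its mean step decreases $f$ when the gradient dominates the noise in $\ell_1$. A random rotation makes any fixed vector dense, but this does not settle the question. The gradient map of a strongly convex function is onto, so every basis has points with sparse gradients, and there Adam can move uphill. We show that at all such points simultaneously, the large coordinates of the iterate are nearly parallel to the gradient. Adam shrinks those coordinates, and one potential combines the two kinds of progress.

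## 2 SETUP

All component gradients are globally Lipschitz. We write $g=\nabla f$ and place the minimizer at the origin, with $f(0)=0$. Running Adam *in the basis* $Q\in O(p)$ means running it on the components $f_i(Q^\top\cdot)$. The letters $c,K$ denote positive absolute constants that may change between occurrences.

**Adam.** Put $q=\beta_1$ and $b=\beta_2$, and assume $0\le q\le b<1$ and $\epsilon>0$. From $m_0=v_0=0$, with $G_t=\nabla f_{i_t}(x_{t-1})$ and coordinatewise operations,

$$m_t=qm_{t-1}+(1-q)G_t,\quad v_t=bv_{t-1}+(1-b)G_t^2,\quad x_t=x_{t-1}-\gamma_tu_t,\quad u_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.$$

Bias correction of the moments is optional. The steps are $\gamma_t=\gamma_1t^{-\zeta}$ with $\gamma_1>0$ and $0<\zeta\le1$. The *protocol* for the labels $i_t$ is cyclic order, fresh uniform reshuffling, or IID uniform sampling. No threshold below depends on $\epsilon$.

**Frozen field.** Extend the labels into the past by the same protocol, and let $u_t^*(x)$ be the uncorrected update when all past gradients are evaluated at $x$. The frozen field is $U(x)=n^{-1}\sum_{t=1}^n\mathbb Eu_t^*(x)$. Equivalently, it is the mean update of the label process made stationary by a uniform time shift.

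**Escape.** Adam *escapes* in a basis if there is a nonempty open set of vectors $z$ with the following property. For every $\epsilon$, schedule and bias convention, the run from $x_0=\tau_0z$ satisfies $\|x_t\|\to\infty$ with probability tending to one as $\tau_0\to\infty$. Under cyclic order this means divergence for all large $\tau_0$.

## 3 CONVERGENCE IN ALMOST EVERY BASIS

For a conditioning parameter $k\ge1$ and a small absolute constant $c$, consider the condition

$$\min\{1,\,n(1-b)\}\,(C-1)\le\frac{c}{C^8\,k\log(ek)}.\tag{3}$$

**Theorem 1** (Quadratic averages). *Fix $A\succ0$ and $C\ge1$. There is a set of bases, depending only on $A$ and $C$, of Haar measure at least $1-2\exp(-cp/(C^2\bar\kappa))$, in which the following holds. If the average is $\frac12x^\top Ax$, the components satisfy (1), and (3) holds with $k=\bar\kappa$, then $x_t\to0$ almost surely. This holds for every protocol, initial point, schedule and $\epsilon$.*

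The components need not be quadratic or convex, and they may depend on the basis.

**Corollary 1** (Dimension-free tuning). *Put $\ell_A=\bar\kappa\log(e\bar\kappa)$. Each of the following gives convergence in almost every basis:*

1. *$C\le1+c/\ell_A$, with any memory pair;*
2. *IID minibatches of size $s\ge K(C-1)\ell_A$, with any memory pair and any $C$;*
3. *$1-\beta_2\le c/(nC^9\ell_A)$, with any $C$.*

For the second item, the minibatch averages form a finite sum with constant $1+(C-1)/s$. The others follow directly from (3).

**Theorem 2** (Strongly convex averages). *Let $f$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, and fix $C\ge1$ and $F_0>F_1>0$. Outside a set of bases of measure at most*

$$KC\log(e\kappa pF_0/F_1)\exp\big(-cp/(C^2\kappa)\big),$$

*the following holds for all components satisfying (1), whenever (3) holds with $k=\kappa$. Under every protocol and from every start with objective value at most $F_0$, the limit superior of the objective is at most $F_1$, with probability tending to one as $\gamma_1\downarrow0$.*

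The ratio $F_0/F_1$ may be doubly exponential in $p/(C^2\kappa)$. No regularity of the Hessian is assumed.

*Proof idea.* Normalize $\mu=1$ and put $\rho=\sqrt{2f}$. Let $h_r$ be the support function of $\mathcal S_r=\{\rho\le r\}$, and let $w(r)$ be its mean over the unit sphere. Call $\mathcal S_r$ *$(\eta,T)$-round* if

$$\big|h_r(s)-w(r)\|s\|\big|\le\eta\,w(r)\|s\|+\theta(r)\|s\|_1\quad\text{for all }s,\qquad\theta(r)=\frac{Tr}{\sqrt p}.\tag{4}$$

This says that $\mathcal S_r$ is nearly a Euclidean ball, up to errors of size $\theta$ in each coordinate. After a random rotation it holds with $T^2$ logarithmic in $k$. We use the potential

$$V(x)=\frac13\sum_j\big(|x_j|-\theta(\rho(x))\big)_+^3+\Psi(\rho(x))\tag{5}$$

with an explicit increasing $\Psi$. When the gradient is dense, the second term falls fast enough to pay for any growth of the first. When it is nearly sparse, (4) aligns the soft-thresholded iterate with the gradient, and the first term falls (Appendix B). □

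## 4 DIVERGENCE IN ALMOST EVERY BASIS

**Theorem 3** (Matching divergence for every spectrum). *Fix a memory pair with $b>0$ and a protocol. For every $A\succ0$ with $\bar\kappa\ge K$ there is a finite sum with average $f=\frac12x^\top Ax$, with $f_i\ge f/2$ and $f_i(0)=0$, and with*

$$C\le1+K_{q,b}\,\frac{\log^5(e\bar\kappa)}{\bar\kappa},$$

*on which Adam escapes in a set of bases of measure at least $1-Ke^{-cp/\bar\kappa}$.*

For large $\bar\kappa$ this instance has $C<2$, so the eigenbasis guarantee of Anonymous (2026) applies to it. Here the convergent bases are the rare ones. Taking one eigenvalue equal to $1$ and the others equal to $\kappa\le p$ gives $\bar\kappa\ge\kappa/2$. Hence the threshold of Theorem 2 is also sharp up to logarithms.

**Construction.** Where $\|g\|\gg\|x\|$, the component gradients are $g+\xi_ix$, for a skewed mean-zero sequence $\xi_i$. The noise is cut off elsewhere, which keeps $C$ small. The definition refers to no coordinate axes.

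After division by the cumulative step size, the mean dynamics descends an explicit function on the cube $[-1,1]^p$. In a random basis all low-curvature directions have nearly Gaussian coordinates, so a minimizer of this function has few coordinates near the faces of the cube. Those few carry a large gradient. The rescaled iterates therefore stay in the region where the noise is active, and the original iterates go to infinity (Appendix C).

## 5 A PROBLEM WITH NO GOOD BASIS

A quadratic average with $C<2$ always has a convergent basis. This fails for a simple class of nonconvex averages.

**Theorem 4** (Divergence in every basis). *Fix a memory pair with $b>0$, a protocol and $\delta>0$. In every sufficiently large dimension there is a finite sum with $C<1+\delta$, $f_i\ge f/2$ and $f_i(0)=0$, on which Adam escapes in every orthonormal basis. Its average satisfies $x^\top\nabla f(x)=2f(x)\ge\|x\|^2$.*

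In particular, $f$ is star-convex, satisfies $\|\nabla f\|^2\ge2f$, and has a unique stationary point. It has $p^3$ quadratic valleys, and in every basis at least one of them supports the mechanism of Theorem 3.

## 6 RELATED WORK

**Convergence and divergence of Adam.** Skewed gradient streams underlie the counterexamples of Reddi et al. (2018) and Heilman & Mohanty (2026). Zhang et al. (2022; 2026) prove convergence for $\beta_2$ above a problem-dependent value, and Wang et al. (2023) work under coordinatewise growth. The closest work is Anonymous (2026). From it we take the stationary moment bound and its covariance argument, the idea of a cubic potential, the averaging technique, and the shift derivative of a two-valued stream. That paper also identified the mechanism in which many weak coordinates overrule a few strong ones. The roundness condition, the thresholded potential, the parameter $\bar\kappa$ and the basis-independent counterexamples are new here.

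**Rotation dependence.** Balles et al. (2020), Xie et al. (2025), Zhang et al. (2025) and Singh (2026) study how the basis affects the speed or implicit bias of sign-like methods. Our results concern stability, and they are compatible with reports that random rotations slow training. The reduction to a problem on a cube is inspired by the analyses of weight decay in Chen et al. (2024) and Xie & Li (2024).

**Random geometry.** The proof of (4) combines Milman's (1971) proof of Dvoretzky's theorem with net and block arguments from compressed sensing (Candès et al., 2006; Baraniuk et al., 2008). The increment estimate in Appendix C.4 follows Schechtman (2006). The window arguments are standard in stochastic approximation (Benaïm, 1999).

## 7 CONCLUSION

In a typical basis, Adam's tolerance for heterogeneity on a quadratic is set by the harmonic condition number. The dimension enters the guarantee through the measure of the exceptional bases, which is small once $p\gg\bar\kappa$.

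A logarithmic gap remains between Theorems 1 and 3, and neither the constants nor the power of $C$ in (3) are optimized. The divergent components are nonconvex, and the divergent starting points depend on the basis. We do not know whether convex components, or a start chosen before the basis, allow a larger threshold.

## GUIDE TO THE PROOFS

Appendix A relates the frozen field to the actual iterates. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorems 3 and 4.

**Notation.** Dividing all components and $\epsilon$ by the same number leaves the iterates unchanged, so we take $\mu=1$ and $\lambda_{\min}(A)=1$. The unit balls of $\ell_2^p$ and $\ell_\infty^p$ are $B_2$ and $B_\infty$.

**Cited facts.**

- **(F1)** A 1-Lipschitz function of a uniform point on the unit sphere deviates from its mean by more than $s$ with probability at most $2e^{-c_0ps^2}$ (Vershynin, 2018, Theorem 5.1.4).
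- **(F2)** Suppose $\mathbb P(|X_x-X_y|>s\|x-y\|)\le2e^{-s^2}$ for $x,y\in\mathcal T\subset\mathbb R^p$ and $s>0$. With probability at least $1-2e^{-s^2}$, the oscillation of $X$ on $\mathcal T$ is at most $K(\mathbb E\sup_{x\in\mathcal T}Z^\top x+s\operatorname{diam}\mathcal T)$, where $Z$ is standard Gaussian (Talagrand; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1).
- **(F3)** The empirical law of $p$ independent standard Gaussians has expected squared 2-Wasserstein distance at most $K\log(ep)/p$ from $N(0,1)$ (a weak form of Bobkov & Ledoux, 2019, Corollary 6.14).
- **(F4)** For a stationary scalar stream with finite second moment, $q\le b$, $v>0$ and $\mathbb E|\log v|<\infty$, one has $\mathbb E[m^2/v]\le1$ (Anonymous, 2026, equation (13)).

## A SCALAR ESTIMATES AND TRAJECTORY TOOLS

### A.1 THE FROZEN FIELD

For a scalar history $d=(d_t,d_{t-1},\dots)$, put $\|d\|_b=\sqrt{v_t}$ and $u_\epsilon(d)=m_t/(\|d\|_b+\epsilon)$. Cauchy–Schwarz gives $|m_t|\le R\|d\|_b$, where $R=(1-q)/\sqrt{(1-b)(1-q^2/b)}$, or $R=1$ if $b=0$. Since $m_t$ is linear and $\|\cdot\|_b$ is a seminorm,

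$$|u_\epsilon(d)-u_{\epsilon'}(d')|\le R\,\frac{2\|d-d'\|_b+|\epsilon-\epsilon'|}{\|d\|_b+\epsilon}.\tag{6}$$

Hence $u_t^*$ and $U$ are bounded and globally Lipschitz, uniformly in the labels. Bias correction changes $u_t$ by $O(b^t)$.

**Lemma 1** (Coordinate drift). *Let $\sigma_j^2$ be the variance of $(\partial_jf_i(x))_i$, and put $\omega^2=\min\{1,8n(1-b)\}$. Then $|U_j|\le1$, and there are $a_j\ge0$ with*

$$|(a_j+\epsilon)U_j-g_j|\le\omega\sigma_j,\qquad(1-\omega^2)\sigma_j^2\le a_j^2\le g_j^2+\sigma_j^2.\tag{7}$$

*Proof.* Drop $j$, write $d_i=\partial_jf_i(x)$, and assume $S=g^2+\sigma^2>0$. We have $\mathbb Eu^2\le1$. This is immediate for $b=0$. For $b>0$ it follows from (F4), because the age of the last nonzero input is bounded or geometric.

Put $a=\mathbb E\sqrt v$. Then $g=\mathbb Em=(a+\epsilon)U+\operatorname{Cov}(u,\sqrt v)$ and $\operatorname{Var}\sqrt v=S-a^2$. It suffices to show $\operatorname{Var}\sqrt v\le\omega^2\sigma^2$. Jensen's inequality gives $a\ge|g|$, which settles the case $\omega=1$.

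Otherwise put $e_i=d_i^2-S=2g(d_i-g)+(d_i-g)^2-\sigma^2$. These numbers sum to zero, and $\sum_i|e_i|\le n\sigma\sqrt{8S}$. Under IID sampling, $\operatorname{Var}v\le(1-b)n^{-1}\sum_ie_i^2$. Under the other protocols, sums of consecutive $e_{i_t}$ are bounded by $\sum_i|e_i|$, so summation by parts gives $|v-S|\le(1-b)\sum_i|e_i|$. In all cases $\operatorname{Var}v\le8n(1-b)\sigma^2S$. Finally, $\operatorname{Var}\sqrt v\le\mathbb E(\sqrt v-\sqrt S)^2\le\operatorname{Var}(v)/S$. □

### A.2 AVERAGING AND TRAPPING

Put $\Delta_t=u_t-U(x_{t-1})$. For deterministic, positive, nonincreasing weights $\alpha_t$, define

$$E_t(H)=\max\Big\{\Big\|\sum_{t<j\le t'}\alpha_j\Delta_j\Big\|:\ \sum_{t<j\le t'}\alpha_j\le H\Big\}.$$

**Lemma 2** (Averaging). *Fix the components, $q,b,\epsilon,\zeta$, and $\bar\gamma,H>0$. Suppose $\gamma_t,\alpha_t\le\bar\gamma t^{-\zeta}$. Then $E_t(H)\to0$ almost surely. Moreover, $\sup_tE_t(H)\to0$ in probability as $\alpha_1\log(2+\|x_0\|)\to0$.*

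*Proof.* Implied constants may depend on the fixed data. Updates are bounded and $\gamma_{t-l}\le(l+1)\gamma_t$, so $\|x_{t-1}-x_{t-l-1}\|=O(l(l+1)\gamma_t)$ for $l<t$. Lags $l\ge t$ have total weight $b^t$. By (6),

$$\|u_t-u_t^*(x_{t-1})\|=O\big(\gamma_t+(\|x_0\|+t)\,b^{t/2}\big).\tag{8}$$

Let $t$ be a multiple of $n$, and replace the labels up to time $t$ by an independent copy. For $b=0$ this does not affect later frozen updates. For $b>0$, fix $x$ and a coordinate $j$ with $D=\max_i|\partial_jf_i(x)|>0$. The history at time $t+l$ changes by at most $2Db^{l/2}$ in $\|\cdot\|_b$. With probability tending to one as $l\to\infty$, a maximizing label occurs at lag at most $l/2$. The history then has norm at least $\sqrt{1-b}\,Db^{l/4}$, and by (6) the update changes by $O(b^{l/4})$.

Consequently, given the past, the mean of $\ell^{-1}\sum_{l=1}^{\ell}u_{t+l}^*(x)$ tends to $U(x)$ as $\ell\to\infty$, uniformly in $x$ and in the past. Fix $\chi>0$. By (8) and Lipschitz continuity, there are a block length $\ell\in n\mathbb N$ and a time $t_*=O_\chi(\log(2+\|x_0\|))$ such that, after $t_*$, each block sum of $\Delta_t$ has conditional mean of norm at most $\chi\ell$.

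Consider a window starting at $t\ge t_*$. Discarding incomplete blocks and replacing each weight by the last weight of its block costs $O(\ell\alpha_t)$. The conditional means contribute at most $\chi H$. The remainder is a martingale whose squared increment bounds sum to $O(\ell\alpha_tH)$. By the maximal Azuma inequality, its norm exceeds $\chi H$ with probability at most $2pe^{-c_\chi/\alpha_t}$.

These probabilities are summable, which proves the first claim. Their sum tends to zero with $\alpha_1$ by dominated convergence, and times before $t_*$ contribute $O(t_*\alpha_1)$. This proves the second. □

**Lemma 3** (Trapping). *Let $z_t=z_{t-1}-\alpha_t(W_t+\Delta_t)$, with $\|W_t\|,\|\Delta_t\|\le B$ and $\sum\alpha_t=\infty$. Let $\Phi$ be Lipschitz, with uniformly continuous gradient on the band $\{a<\Phi<a'\}$, where $a'\le\infty$. Assume $\nabla\Phi(z_{t-1})^\top W_t\ge c_*>0$ whenever $z_{t-1}$ is in the band.*

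*For $0<\chi<(a'-a)/4$ there are $H,\chi'>0$, depending only on $\Phi,a,a',B,c_*,\chi$, with the following property. If $\Phi(z_{t_0})\le a'-2\chi$ and $\alpha_{t+1},E_t(H)\le\chi'$ for all $t\ge t_0$, then $\Phi(z_t)<a'$ for all $t\ge t_0$, and $\limsup_t\Phi(z_t)\le a+3\chi$.*

*Proof.* Take $H$ so small that $\Phi$ varies by less than $\chi$ over distance $2BH$, and take $\chi'\le H/2$. Divide time after $t_0$ into windows of weight between $H/2$ and $H$.

Suppose a window starts at $z$ with $a+\chi\le\Phi(z)\le a'-2\chi$. The ball of radius $2BH$ about $z$ lies in the band. Linearization at $z$ bounds the change of $\Phi$ over the window by $-c_*H/2+o(H)+\operatorname{Lip}(\Phi)\chi'$. This is at most $-c_*H/4$ when $H$, and then $\chi'$, are small.

A window starting below $a+\chi$ ends below $a+2\chi$. Hence the window endpoints never exceed $a'-2\chi$, and they eventually stay below $a+2\chi$. □

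## B ROUND SUBLEVEL SETS AND CONVERGENCE

In this appendix $f$ is 1-strongly convex. Either $f$ is quadratic and $k=\bar\kappa$, or $\nabla f$ is $k$-Lipschitz. At a point with $\rho(x)=r$, strong convexity gives

$$\|x\|\le r\le\|g\|,\qquad h_r(g)=x^\top g\ge r^2/2.$$

In particular $\mathcal S_r\subset rB_2$, so $h_r$ is $r$-Lipschitz. For $r'\ge r$, convexity gives $\mathcal S_r\subset\mathcal S_{r'}\subset(r'/r)^2\mathcal S_r$, so $w$ is continuous.

In both cases $w(r)\ge r/\sqrt{3k}$. In the Lipschitz case, $\mathcal S_r\supset rk^{-1/2}B_2$. In the quadratic case, let $X=e^\top A^{-1}e$ for a uniform unit vector $e$. Then $\mathbb EX=1/k$ and $\mathbb EX^2\le3/k^2$, and Hölder's inequality gives $\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}(\mathbb EX^2)^{-1/2}$.

### B.1 RANDOM ROTATIONS ARE ROUND

**Lemma 4.** *Fix $r>0$ and $0<\eta\le1$. With probability at least $1-2e^{-c\eta^2p/k}$, the set $Q\mathcal S_r$ is $(\eta,T)$-round for $T=K\eta^{-1}\sqrt{\log(ek/\eta)}$.*

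*Proof.* Rescale the set to $r=1$, and let $h$ be the support function of its rotation. Put $\varrho=\eta w$, $\ell=\log(e/\varrho)$ and $m=\lfloor c_1\varrho^2p/\ell\rfloor$.

Suppose $m\ge1$. The $m$-sparse unit vectors have a $\varrho/2$-net of size at most $(5ep/(m\varrho))^m$. For small $c_1$ this is at most $e^{c_0\varrho^2p/8}$. By (F1) and a union bound, with probability at least $1-2e^{-c\varrho^2p}$,

$$|h(s)-w\|s\||\le\varrho\|s\|\quad\text{for all $m$-sparse }s.$$

Split a general $s$ into blocks $s_0,s_1,\dots$ of $m$ coordinates in decreasing order of magnitude. Then $\|s_l\|\le\|s_{l-1}\|_1/\sqrt m$, so $\sum_{l\ge1}\|s_l\|\le\|s\|_1/\sqrt m$. Since $h$ is sublinear and $h(\pm s_l)\le2w\|s_l\|$,

$$|h(s)-w\|s\||\le\varrho\|s\|+\frac{3w}{\sqrt m}\|s\|_1,\qquad\frac{3w}{\sqrt m}\le\frac K\eta\sqrt{\frac\ell p}.$$

If $m=0$, then $\log(2p)\le K\ell$ and $\varrho\le K\sqrt{\ell/p}$. Apply (F1) to the $2p$ signed coordinate vectors. With probability at least $1-2e^{-\varrho^2p}$, both $h(s)$ and $w\|s\|$ lie in $[0,K\eta^{-1}\sqrt{\ell/p}\,\|s\|_1]$ for all $s$. In either case, $\varrho\ge\eta/\sqrt{3k}$ completes the proof. □

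### B.2 THE POTENTIAL

Fix $T\ge1$ and complete the definition (5) by setting

$$\eta=\frac{10^{-6}}C,\qquad\Theta(r)=\frac{16\,\theta(r)}\omega+4\epsilon,\qquad\Psi(r)=\frac{21}{\eta^2}\int_0^r\frac{w(s)^2\Theta(s)}s\,ds.$$

Then $V$ is locally Lipschitz, and it is $C^1$ away from the origin.

**Proposition 1** (Roundness gives descent). *Put $\iota=10\,\omega\sqrt{(C-1)k}$ and assume $224\,T\iota\le\eta^{5/2}$. If $\rho(x)=r>0$ and $\mathcal S_r$ is $(\eta,T)$-round, then*

$$\nabla V(x)^\top U(x)\ge\frac{w(r)^2}{16\sqrt C}.$$

*Proof.* We omit the argument $r$.

*Step 1: splitting the gradient.* Write $g=s+s'+s''$ with disjoint supports. The vector $s''$ holds the coordinates with $|g_j|\le2\omega\sigma_j$. Of the others, $s$ holds those with $a_j\ge\epsilon$, and $s'$ holds the rest. Put $\Sigma=\omega\|\sigma\|$. Then $\|s''\|\le2\Sigma$, and (1) gives $\Sigma\le\omega\sqrt{C-1}\,\|g\|$.

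Lemma 1 gives three bounds.

- On the support of $s$, $\operatorname{sgn}(g_j)U_j\ge|g_j|/(4a_j)\ge\omega/8$, because $a_j\le|g_j|+\sigma_j\le2|g_j|/\omega$.
- On the support of $s'$, $g_jU_j\ge g_j^2/(4\epsilon)$.
- On the support of $s''$, $g_jU_j\ge-\omega^2\sigma_j^2/(4(a_j+\epsilon))$ and $g_jU_j\ge-2\omega\sigma_j$. The first bound for $\omega^2\le1/2$, and the second otherwise, give $g_jU_j\ge-3\omega^2\sigma_j$.

Summing,

$$g^\top U\ge\frac\omega8\|s\|_1+\frac{\|s'\|^2}{4\epsilon}-I,\qquad I=\min\Big\{3\omega\sqrt p\,\Sigma,\ \frac{\Sigma^2}\epsilon\Big\}.\tag{9}$$

Hölder's inequality and $\sum_ja_j^2\le C\|g\|^2$ also give

$$(s\odot|s|)^\top U\ge\sum_{s_j\ne0}\frac{|s_j|^3}{4a_j}\ge\frac{\|s\|^3}{4\sqrt C\,\|g\|}.\tag{10}$$

*Step 2: the objective.* Put $X=\theta\|s\|_1/r^2$ and $Y=\|s'\|/r$. We claim that

$$\|g\|\le5\sqrt k\,\big(r(1+X+Y)+2\Sigma\big).$$

In the Lipschitz case this follows from $\|g\|\le\sqrt k\,r$. In the quadratic case $h_r(g)=r^2$, so (4) gives $\frac12w\|s\|\le r^2+r\|s'+s''\|+\theta\|s\|_1$. The claim then follows from $w\ge r/\sqrt{3k}$.

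Since $\iota\le1/2$, the claim yields $\Sigma\le\iota r(1+X+Y)$. If $X\ge1+Y$, then $I\le6\omega T\iota\|s\|_1\le\omega\|s\|_1/16$. Otherwise $\Sigma\le2\iota r(1+Y)$, and

$$\frac{\Theta I}{r^2}\le\frac{48T\Sigma}r+\frac{4\Sigma^2}{r^2}\le224\,T\iota\,(1+Y^2).$$

In both cases, (9) implies

$$\frac\Theta{r^2}\,g^\top U\ge\frac{X+Y^2}2-\eta^{5/2}.\tag{11}$$

*Step 3: the derivative.* Let $y_j=\operatorname{sgn}(x_j)(|x_j|-\theta)_+$. Then $\|y\|^2+\theta\|y\|_1=x^\top y\le h_r(y)$, so (4) gives $\|y\|\le(1+\eta)w$. Since $\nabla\rho=g/r$,

$$\frac{\nabla V}{w^2}=\frac{y\odot|y|}{w^2}+M\frac\Theta{r^2}\,g,\qquad M=\frac{21}{\eta^2}-\frac{\theta\|y\|^2}{\Theta w^2}\in\Big[\frac{20}{\eta^2},\frac{21}{\eta^2}\Big].$$

If $X+Y^2\ge\eta^2$, the right side of (11) is at least $\eta^2/4$. As $|U_j|\le1$, we obtain $\nabla V^\top U/w^2\ge-4+5=1$.

*Step 4: alignment.* Now suppose $X+Y^2<\eta^2$. Then $\theta\|s\|_1\le\eta r^2$ and $\|g-s\|\le\eta r+6\iota r\le2\eta r$. Since $\|x-y\|_\infty\le\theta$,

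$$r^2/2\le x^\top g\le y^\top s+3\eta r^2.$$

Hence $y^\top s\ge r^2/4$. Roundness now gives

$$(1-\eta)w\|s\|\le h_r(s)+\eta r^2\le x^\top g+3\eta r^2\le y^\top s+6\eta r^2\le(1+24\eta)\,y^\top s.$$

With $\hat s=s/\|s\|$, this implies $y^\top\hat s/w\ge1-25\eta$, and therefore $\|y/w-\hat s\|^2\le53\eta$. By Cauchy–Schwarz,

$$\big\|w^{-2}y\odot|y|-\hat s\odot|\hat s|\big\|_1\le3\sqrt{53\eta}\le22\sqrt\eta.$$

Also $\|s\|\ge\|g\|/2$, because $r\le\|g\|$. Combining this with (10) and (11),

$$\frac{\nabla V^\top U}{w^2}\ge\frac1{8\sqrt C}-22\sqrt\eta-21\sqrt\eta\ge\frac1{16\sqrt C}.\qquad\square$$

### B.3 PROOFS OF THEOREMS 1 AND 2

For $T=K\eta^{-1}\sqrt{\log(ek/\eta)}$, condition (3) implies the smallness assumption of Proposition 1. We apply Lemmas 2 and 3 with $z_t=x_t$, $\alpha_t=\gamma_t$ and $W_t=U(x_{t-1})$.

*Theorem 1.* All sublevel sets are dilates of one ellipsoid, so one application of Lemma 4 makes them all round. The potential is a sum of two positive homogeneous functions, of degrees three and two.

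Put $\Phi=(1+V)^{1/3}$. Outside any ball about the origin, $\nabla\Phi$ is a continuous function of $(x/\|x\|,1/\|x\|)$ that extends continuously to $1/\|x\|=0$. It is therefore bounded and uniformly continuous there. By Proposition 1, $\nabla\Phi^\top U$ has a positive lower bound on the same set. Lemmas 2 and 3, with $a'=\infty$, $a\downarrow1$ and $\chi\downarrow0$, give $\Phi(x_t)\to1$ almost surely. Hence $x_t\to0$. □

*Theorem 2.* Put $r_0=\sqrt{2F_0}$, $r_1=\sqrt{2F_1}$ and $\Lambda=2\kappa p$. Apply Lemma 4, with $\eta/4$, on a geometric grid of ratio $1+\eta/16$ covering $[r_1/(2\Lambda),2\Lambda r_0]$. Between neighboring grid points, $h_r$ and $w$ increase by a factor of at most $1+\eta/4$. After doubling $T$, every level in this interval is $(\eta,T)$-round. The union bound gives the stated measure.

We have $\Psi'(r)\ge r^2/(\kappa\sqrt p)$, and the cubic term of (5) is at most $\rho^3/3$. Thus

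$$\Psi(\rho)\le V\le\Psi(\Lambda\rho).$$

Proposition 1 therefore applies wherever $V$ lies between $a=\Psi(r_1/2)$ and $a'=\Psi(2\Lambda r_0)$. Moreover, $V(x_0)\le\Psi(\Lambda r_0)<a'$. Apply Lemma 3 to $\min\{V,a'\}$ with small $\chi$, using the second claim of Lemma 2. With probability tending to one, $\limsup V(x_t)<\Psi(r_1)$, and hence $\limsup\rho(x_t)\le r_1$. □

## C ESCAPE FROM THE MINIMIZER

Throughout this appendix, $b>0$.

### C.1 RESPONSE TO TWO-VALUED NOISE

For an integer $N\ge2$, the *ideal noise* $\xi_t$ equals $5(N-1)$ at spike times and $-5$ otherwise. For the cyclic protocol the spikes have period $N$ and uniform phase. For the random protocols they occur independently with probability $1/N$. Let $\phi(s)=\mathbb E[m/\sqrt v]$ for the stream $s+\xi_t$.

**Lemma 5.** *The map $\phi:\mathbb R\to(-1,1)$ is an increasing homeomorphism. Except at two points, it is smooth with positive derivative. For $0<\nu\le1/2$ there is $N\le K_{q,b}\nu^{-2}$ such that $\psi(r)=\phi^{-1}(-r)$ satisfies*

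$$\psi\le5\ \text{ on }[0,1),\qquad\psi\ge5-\nu\ \text{ on }[0,1-\nu].$$

*Proof.* Both input values occur in almost every history, so $v>0$. Dominated convergence gives continuity and $\phi(\pm\infty)=\pm1$.

Let $d_-<d_+$ be the two values, and let $\pi_q,\pi_b$ be the exponential averages of the spike indicator. Then $m=d_-+5N\pi_q$ and $v=d_-^2+(d_+^2-d_-^2)\pi_b$, with $0<\pi_b<1$. If $d_-d_+\ne0$, then $v$ is bounded below, $\phi$ is smooth, and

$$\frac{\phi'}{5N}=\mathbb E\,\frac{d_+\pi_b(1-\pi_q)-d_-\pi_q(1-\pi_b)}{v^{3/2}}=\mathbb E\,\frac{5N\pi_b(1-\pi_q)-d_-(\pi_q-\pi_b)}{v^{3/2}}.$$

The first expression is positive when $d_-<0<d_+$. When the values have the same sign, $G=d_-v^{-3/2}$ is a decreasing function of $\pi_b$. The two filters satisfy

$$\pi_{q,t}-\pi_{b,t}=\frac{(b-q)(1-q)}{1-b}\sum_{l\ge1}q^{l-1}(\pi_{b,t}-\pi_{b,t-l}).$$

A primitive $\tilde G$ of $G$ is concave, so $G(\pi_{b,t})(\pi_{b,t}-\pi_{b,t-l})\le\tilde G(\pi_{b,t})-\tilde G(\pi_{b,t-l})$. The right side has mean zero by stationarity. Thus $\mathbb E[(\pi_q-\pi_b)G]\le0$, and the second expression is positive.

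Since $\phi(5)\ge0$, we have $\psi\le5$. The last $l$ inputs contain a spike with probability at most $l/N$. Comparing the other histories with the constant history $-\nu$ in (6) gives

$$\phi(5-\nu)\le-1+\frac{10RNb^{l/2}}\nu+\frac{(R+1)l}N.$$

This is at most $-1+\nu$ for $l=\lfloor\nu N/(2R+2)\rfloor$, provided $N\nu^2$ is a sufficiently large constant depending on $q$ and $b$. □

### C.2 A VARIATIONAL PROBLEM ON THE CUBE

Let $\mathcal W(x)$ be the 2-Wasserstein distance from the empirical law of the numbers $\sqrt p\,x_j$ to $N(0,1)$. It is even and 1-Lipschitz in $x$.

Fix a large absolute constant $K_1$, let $k$ be large in terms of $K_1$, and put $L=\log(ek)$. Call a matrix $A\succ0$ *$k$-typical* if both of the following hold.

- **(a)** Some unit vector $x$ has $x^\top Ax\le3$ and $\|x\|_\infty\le K_1\sqrt{L/p}$.
- **(b)** Every unit vector with $x^\top Ax\le5$ has $\mathcal W(x)\le K_1\sqrt{L/k}$.

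Put $c_2=1/(8K_1^2)$ and $\nu=c_2/(2L)$. Take $N\le K_{q,b}L^2$ and $\psi$ from Lemma 5, and define

$$F(x)=\tfrac12x^\top Ax-\sum_j\int_0^{|x_j|}r\psi(r)\,dr,\qquad x\in[-1,1]^p.$$

This function is lower semicontinuous, with values in $(-\infty,\infty]$. In the open cube it is $C^1$, with $\partial_jF=g_j-x_j\psi(|x_j|)$, where $g=Ax$. Since $\psi(r)\to-\infty$ as $r\uparrow1$, all minimizers are interior.

**Lemma 6** (Minimizers have large gradients). *If $A$ is $k$-typical, every minimizer of $F$ lies in the open cone*

$$\mathcal C=\{x:\ x^\top Ax<5\|x\|^2,\ \ \|Ax\|>2D\|x\|\},\qquad D^2=ck/L^3.$$

*Proof.* Scale the vector in (a) to length $\sqrt{p/L}/(2K_1)$. Its coordinates have magnitude at most $1/2$, where $\psi\ge4$. Thus $\min F\le-c_2p/L$.

Let $x$ be a minimizer. Since $F(x)<0$ and $\psi\le5$, we have $x^\top Ax<5\|x\|^2$. Stationarity gives $g_j=x_j\psi(|x_j|)$, so

$$-F(x)=\sum_j\int_0^{|x_j|}r\big(\psi(r)-\psi(|x_j|)\big)\,dr.$$

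A coordinate with $|x_j|\le1-\nu$ contributes at most $\nu/2$. Let $p_*$ count the other coordinates, each of which contributes at most $(5+|g_j|)/2$. Then

$$2c_2p/L\le\nu p+5p_*+\sqrt{p_*}\,\|g\|.\tag{12}$$

To bound $p_*$, let $Y$ be a uniformly chosen coordinate of $\sqrt p\,x/\|x\|$. By (b), it can be coupled with a standard Gaussian $Z$ so that $\mathbb E(Y-Z)^2\le\Delta^2:=K_1^2L/k$. Define $y_0$ by $\mathbb E(|Z|-y_0)_+^2=\Delta^2$. For large $k$, $L\le y_0^2\le4L$. Since $|Y|\le\sqrt p/\|x\|$, the coupling forces $\sqrt p/\|x\|\ge y_0$. In particular, $\|x\|^2\le p/L$.

The coordinates counted by $p_*$ have $|Y|>(1-\nu)y_0\ge y_0-1/y_0$. Markov's inequality and the standard Gaussian tail bounds give

$$\frac{p_*}p\le\mathbb P\Big(|Z|>y_0-\frac2{y_0}\Big)+y_0^2\Delta^2\le K\,\mathbb P\Big(|Z|>y_0+\frac1{y_0}\Big)+y_0^2\Delta^2\le Ky_0^2\Delta^2\le\frac{KL^2}k.$$

For large $k$, (12) now gives $\sqrt{p_*}\|g\|\ge c_2p/L$. Hence $\|g\|^2\ge cpk/L^4\ge ckL^{-3}\|x\|^2$. Decreasing the constant in $D$ completes the proof. □

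### C.3 COMPONENTS AND TRAJECTORIES

**Proposition 2.** *Let $\mathcal A$ be a compact set of $k$-typical matrices. Let $f\ge\|x\|^2/2$ be homogeneous of degree two and smooth away from the origin. There are components with average $f$, with $f_i\ge f/2$, $f_i(0)=0$ and $C\le1+K_{q,b}L^5/k$, that have the following property. Adam escapes in each basis $Q$ for which some $A\in\mathcal A$ satisfies*

$$f(Q^\top x)=\tfrac12x^\top Ax\quad\text{whenever }x^\top Ax<5\|x\|^2.$$

*Proof.* *Step 1: the components.* Let $n$ be a large multiple of $N$. Mollify the indicator of $[0,1/N)+\mathbb Z$ with a smooth probability kernel supported in $(-1/(2n),1/(2n))$, and call the result $\varphi$. Then $0\le\varphi\le1$ and $\sum_{a=0}^{N-1}\varphi(\cdot+a/N)=1$. For $i-1=lN+a$ with $0\le a<N$, put

$$\xi_i(s)=5\big(N\varphi(s+a/N+l/n)-1\big).$$

Each $\xi_i$ has mean zero over its period. Also $\sum_i\xi_i=0$ and $n^{-1}\sum_i\xi_i^2\le25N$.

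Let $\chi(x)\in[0,1]$ be a smooth function of $\|\nabla f(x)\|^2/\|x\|^2$ that vanishes where this ratio is at most $D^2$ and equals one where it is at least $4D^2$. Define

$$f_i(x)=f(x)+\chi(x)\,\Xi_i(\|x\|),\qquad\Xi_i(r)=\int_0^r\xi_i(\lambda\log s)\,s\,ds.$$

The average is $f$, and the construction commutes with rotations. The Hessians are bounded away from the origin and the gradients are continuous at it, so the gradients are globally Lipschitz.

Integration by parts gives $\Xi_i(r)=O(r^2/\lambda)$. Hence

$$\nabla f_i-\nabla f=\chi(x)\,\xi_i(\lambda\log\|x\|)\,x+O(\|x\|/\lambda),$$

and the error vanishes where $\chi$ is locally constant. For large $\lambda$ we obtain $f_i\ge f/2$ and $C\le1+75N/D^2\le1+K_{q,b}L^5/k$.

*Step 2: a Lyapunov band.* Work in a basis as in the statement. On $\mathcal C$ the component gradients are exactly $Ax+\xi_i(\lambda\log\|x\|)x$. With ideal noise and $\epsilon=0$, the frozen field would be

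$$U_j^0(x)=\operatorname{sgn}(x_j)\,\phi(g_j/x_j),$$

with $U_j^0=\operatorname{sgn}g_j$ if $x_j=0$. Because $\phi$ is strictly increasing, $U_j^0+x_j$ has the same sign as $\partial_jF$. Thus

$$\Gamma(x)=\nabla F(x)^\top\big(U^0(x)+x\big)$$

is positive at every noncritical point of $F$. It is continuous in the open cube, because the bounded function $U_j^0$ can be discontinuous only where $x_j=g_j=0$, and there $\partial_jF=0$.

The open cube is a finite union of relatively open boxes, of various dimensions, on each of which $F$ is smooth. By Sard's theorem, the critical values of $F$ have measure zero. By Lemma 6, we can choose a regular value $a'>\min F$ such that $\Omega=\{F\le a'\}$ is a compact subset of $\mathcal C\cap(-1,1)^p$. Compactness then gives $a<a'$ and $c_*>0$ with $\Gamma\ge2c_*$ on $\{a\le F\le a'\}$.

*Step 3: the finite sum approximates the ideal noise.* Fix $s$ and group the labels into consecutive groups of $N$. All groups but at most one consist of one spike and $N-1$ values $-5$. These groups form at most two runs, each with a constant spike position. For reshuffling, $l$ consecutive labels are within $O(l^2/n)$ of IID labels in total variation. Under every protocol, the stationary law of the last $l$ noise values is therefore within $O_{l,N}(1/n)$ of the ideal law, uniformly in $s$.

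We claim that

$$\sup_{z\in\Omega}\big|\nabla F(z)^\top\big(U(\tau z)-U^0(z)\big)\big|\longrightarrow0\qquad\text{as }n\to\infty\text{ and }\epsilon/\tau\to0.\tag{13}$$

Coordinates with $|(Az)_j|+|z_j|\le\delta'$ contribute $O(\delta')$. In every other coordinate, one of the two ideal inputs is bounded away from zero. With probability tending to one as $l\to\infty$, that input occurs at lag at most $l/2$. If also the last $l$ noise values agree under the coupling, (6) bounds the error by $O_{\delta'}\big((b^{l/2}+\epsilon/\tau)b^{-l/4}\big)$. Choosing $\delta'$, then $l$, and then $n$ and $\epsilon/\tau$ proves (13).

Fix $n$ so that the supremum is at most $c_*$ for all small $\epsilon/\tau$. One $n$ serves all of $\mathcal A$. Indeed, $F$ and $\Gamma$ are jointly continuous in $(A,x)$, and the proof of (13) is uniform for bounded $A$. After slightly shrinking the band and $c_*$, the same choices work in a neighborhood of $A$, and finitely many such neighborhoods cover $\mathcal A$.

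*Step 4: the actual iterates.* Start at $x_0=\tau_0z_0$ with $F(z_0)<a'$. Put $\tau_t=\tau_0+\sum_{j\le t}\gamma_j$, $z_t=x_t/\tau_t$ and $\alpha_t=\gamma_t/\tau_t$. Then

$$z_t=z_{t-1}-\alpha_t(W_t+\Delta_t),\qquad W_t=z_{t-1}+U(\tau_{t-1}z_{t-1}).$$

The points $z_t$ are bounded, being convex combinations of $z_0$ and the vectors $-u_j$. The weights decrease, and $\sum\alpha_t=\infty$ because $\tau_t\to\infty$. Also $\alpha_1\log(2+\|x_0\|)\to0$ as $\tau_0\to\infty$.

Apply Lemmas 2 and 3 to the function equal to $F$ on $\Omega$ and to $a'$ elsewhere. With probability tending to one, $z_t\in\Omega$ for all $t$. Since $\Omega$ is compact and excludes the origin, $\|x_t\|=\tau_t\|z_t\|\to\infty$. □

### C.4 PROOF OF THEOREM 3

Let $e$ be a uniform unit vector. By (F1) for each coordinate, $\mathbb E\operatorname{dist}(e,\theta'B_\infty)^2\le Ke^{-c_0p\theta'^2}$. Writing $e$ as a normalized Gaussian vector, we can also apply (F3). For a suitable $\theta'=K\sqrt{L/p}$, this gives

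$$\mathbb E\operatorname{dist}(e,\theta'B_\infty)\le\frac1{32\sqrt k},\qquad\mathbb E\,\mathcal W(e)\le K\sqrt{\frac{\log(ep)}p}.\tag{14}$$

Take $k=\bar\kappa$. We show that $QAQ^\top$ is $k$-typical with probability at least $1-Ke^{-cp/k}$. The set of such $Q$ is closed, so Proposition 2 then proves the theorem. Let $e_*$ be a unit eigenvector of $A$ with eigenvalue one.

*Property (a).* Write $w=w(1)$. By Lemma 4 with $\eta=1/2$, and by (F1) and (14), with the required probability

$$\tfrac w2B_2\subset Q\mathcal S_1+K\sqrt{L/p}\,B_\infty,\qquad\operatorname{dist}(Qe_*,\theta'B_\infty)\le w/8.$$

Hence some $y\in Q\mathcal S_1$ has $\|Qe_*-y/4\|_\infty\le K\sqrt{L/p}$. This vector has length at least $3/4$ and lies in $\frac54Q\mathcal S_1$. Its Rayleigh quotient is at most $25/9<3$.

*Property (b).* Let $\mathcal T=\{x:\|x\|=1,\ x^\top Ax\le5\}$. For unit vectors $x,y$, the vectors $x+y$ and $x-y$ are orthogonal. Given $Q(x+y)$, the vector $Q(x-y)$ is uniform on a sphere in the orthogonal complement. The difference $\mathcal W(Qx)-\mathcal W(Qy)$ is an odd 1-Lipschitz function of that vector. By (F1), the process $c\sqrt p\,\mathcal W(Qx)$ satisfies the hypothesis of (F2).

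Since $\mathbb E\sup_{x\in\mathcal T}Z^\top x\le\sqrt{5\operatorname{tr}A^{-1}}=\sqrt{5p/k}$, the oscillation of $\mathcal W(Qx)$ on $\mathcal T$ is at most $K/\sqrt k$ with probability at least $1-2e^{-p/k}$. Finally, $k\le p$ implies $\log(ep)/p\le L/k$. Thus (F1) and (14) give $\mathcal W(Qe_*)\le K\sqrt{L/k}$ with the required probability, and (b) follows. □

### C.5 PROOF OF THEOREM 4

Choose $k$ so large that $K_{q,b}L^5/k<\delta$. Call a unit vector $e$ *good* if $\operatorname{dist}(e,\theta'B_\infty)$ and $\mathcal W(e)$ are both at most $k^{-1/2}$.

For good $e$, the matrix $A_e=I+k(I-ee^\top)$ is $k$-typical. The projection of $e$ onto $\theta'B_\infty$ has length at least $1/2$ and Rayleigh quotient at most $2$, which gives (a). A unit vector with Rayleigh quotient at most $5$ is within $3/\sqrt k$ of $e$ or $-e$, which gives (b). These matrices form a compact set $\mathcal A$.

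For large $p$, (14) and Markov's inequality show that a uniform vector satisfies both conditions, with half the tolerance, with probability at least $1/2$. Draw $p^3$ independent uniform vectors $e^{(l)}$. The group $O(p)$ has a $1/(2\sqrt k)$-net in operator norm of size at most $(K\sqrt k)^{p^2}$. Therefore, except with probability at most $(K\sqrt k)^{p^2}2^{-p^3}$, every $Q\in O(p)$ maps some $e^{(l)}$ to a good vector. By (F1), all pairwise inner products have magnitude at most $1/2$ with probability tending to one. For large $p$, fix vectors with both properties.

The closed spherical caps of angle $\pi/8$ about the points $\pm e^{(l)}$ are disjoint. Choose a smooth function $f\ge1/2$ on the sphere that equals $\frac12x^\top A_{e^{(l)}}x$ on the corresponding caps, and extend it homogeneously with degree two. Euler's identity gives $x^\top\nabla f=2f\ge\|x\|^2$.

Given $Q$, choose $l$ with $e=Qe^{(l)}$ good. For large $k$, the directions with $x^\top A_ex<5\|x\|^2$ lie within angle $\pi/8$ of $\pm e$, where $f(Q^\top x)=\frac12x^\top A_ex$. Proposition 2 supplies one finite sum on which Adam escapes for every $Q$. □
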